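# A Short Proof of the Worst-Case Redundancy of Additive Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jevtić and Orlitsky determined, up to a vanishing term, the worst-case redundancy of every add-$\delta$ rule over a finite alphabet. We give a short proof of their result. For $\delta\ge\frac12$ the exact redundancy follows from one observation: a sample is no more likely to match its expected counts after its size is doubled. For $\delta<\frac12$ we take a uniform limit of the likelihood ratio itself, rather than of its logarithm, which reduces the problem to the inequality of arithmetic and geometric means. The only other tool is Stirling's formula.

*Key words:* Additive smoothing, universal compression, worst-case redundancy

## 1 Introduction

A language model must reserve probability for words it has not yet seen. The oldest way to do so is to add a constant $\delta$ to every count. One measure of the cost is the *worst-case redundancy*, the largest number of bits the rule can lose to the *i.i.d.* distribution that best fits the data.

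For the add-half rule of Krichevsky and Trofimov [2], this cost has long been understood, see *e.g.*, [3, 4, 5]. Jevtić and Orlitsky [1] found it for all $\delta>0$. They showed that constant sequences are the worst when $\delta\ge\frac12$, and that balanced sequences are asymptotically the worst when $\delta<\frac12$. Their first case rests on an exchange argument and a derivative estimate. Their second uses explicit bounds on the Gamma function, treats sequences with a count below $\sqrt n$ separately, and ends with a matching lower bound.

We prove both cases without these steps. Section 2 states the result and proves it, discussing earlier arguments along the way. Section 3 summarizes what has been simplified.

## 2 Universal Compression

### 2.1 Redundancy

Let $\mathcal A=\{1,\dots,V\}$, where $V\ge2$. For a sequence $w_1^n\in\mathcal A^n$, let $T_i$ count the occurrences of symbol $i$, and write $T=(T_1,\dots,T_V)$. The highest probability that an *i.i.d.* distribution gives to $w_1^n$ is

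$$\hat p(w_1^n)=\prod_i\Big(\frac{T_i}{n}\Big)^{T_i},$$

where $0^0=1$. The redundancy of a distribution $q$ on $w_1^n$, and its worst-case redundancy, are

$$\hat R(q,w_1^n)\stackrel{\text{def}}{=}\log\frac{\hat p(w_1^n)}{q(w_1^n)},\qquad \hat R_n(q)\stackrel{\text{def}}{=}\max_{w_1^n}\hat R(q,w_1^n).$$

Logarithms are binary.

### 2.2 Additive Rules over a Known Alphabet

After $k$ symbols, the add-$\delta$ rule gives probability $(c+\delta)/(k+V\delta)$ to a symbol seen $c$ times so far. With $(x)_t\stackrel{\text{def}}{=}x(x+1)\cdots(x+t-1)=\Gamma(t+x)/\Gamma(x)$, these probabilities multiply to

$$p_\delta(w_1^n)=\frac{\prod_i(\delta)_{T_i}}{(V\delta)_n}.\tag{1}$$

The result to be proved [1, Theorems 1 and 3] is that for fixed $V$ and $\delta$, as $n\to\infty$,

$$\hat R_n(p_\delta)=\begin{cases}(V-1)\delta\log n+\log\dfrac{\Gamma(\delta)}{\Gamma(V\delta)}+o(1),&\delta\ge\frac12,\\[3mm] \dfrac{V-1}{2}\log\dfrac{n}{2\pi}+\log\dfrac{\Gamma(\delta)^V}{\Gamma(V\delta)}-\big(\tfrac12-\delta\big)V\log V+o(1),&0<\delta<\frac12.\end{cases}$$

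We use Stirling's formula in the following form [6, §5.11]: for fixed $x>0$, as $t\to\infty$,

$$\Gamma(t+x)=\sqrt{2\pi}\;t^{\,t+x-1/2}e^{-t}\,\big(1+O(1/t)\big).\tag{2}$$

### 2.3 Adding $\delta\ge\frac12$

Write $\binom nT=n!/\prod_iT_i!$. The inequality in the next lemma is known, as it is equivalent to constant sequences being worst for the add-half rule. That fact has been proved by moving one observation at a time and differentiating the resulting change [1, 5], and by induction on $V$ with a convexity argument for the Gamma function [7]. The closest earlier treatment is that of Csiszár and Shields [8], see also Davisson *et al.* [3]. They rewrite the inequality in factorials, as we do, and then construct a matching between the factors on its two sides.

We instead read it as a comparison of two probabilities. Both ingredients are classical. An integer mean of a multinomial distribution is also its mode [9, proof of Theorem 11.1.3], and adding an independent variable cannot increase the largest point probability.

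**Lemma 1** For every sequence, $\hat p(w_1^n)\le\binom nT\big/\binom{2n}{2T}$.

**Proof:** Draw symbols independently from the distribution $T/n$. The probability that $n$ draws have counts $S=(S_1,\dots,S_V)$ is

$$P(S)=\frac{n!}{n^n}\prod_i\frac{T_i^{S_i}}{S_i!}.$$

Passing from $s-1$ to $s$ multiplies $t^s/s!$ by $t/s$, so $t^s/s!$ is largest at $s=t$. Hence $P(S)\le P(T)$ for all $S$.

Now make $2n$ draws. Whatever the first $n$ are, the last $n$ bring the total counts to $2T$ with probability at most $P(T)$. Therefore

$$\binom{2n}{2T}\hat p(w_1^n)^2\le P(T)=\binom nT\hat p(w_1^n).\qquad\square$$

This one inequality covers all $\delta\ge\frac12$.

**Theorem 1** For $\delta\ge\frac12$ and every $n$, constant sequences have the highest redundancy, and

$$\hat R_n(p_\delta)=\log\frac{(V\delta)_n}{(\delta)_n}=(V-1)\delta\log n+\log\frac{\Gamma(\delta)}{\Gamma(V\delta)}+O(1/n).$$

**Proof:** Let $c_k\le k$ be the number of occurrences of $w_{k+1}$ in $w_1^k$. Then

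$$\frac{\prod_i(\delta)_{T_i}}{(\delta)_n}=\prod_{k=0}^{n-1}\frac{c_k+\delta}{k+\delta},$$

and every factor on the right is nondecreasing in $\delta$. Since $(\frac12)_t=(2t)!/(4^t\,t!)$, Lemma 1 gives

$$\frac{\prod_i(\delta)_{T_i}}{(\delta)_n}\ \ge\ \frac{\prod_i(\frac12)_{T_i}}{(\frac12)_n}\ =\ \binom nT\Big/\binom{2n}{2T}\ \ge\ \hat p(w_1^n).$$

By (1), this says that $\hat p(w_1^n)/p_\delta(w_1^n)\le(V\delta)_n/(\delta)_n$. For a constant sequence both ends of the display equal 1, so the bound is attained. Finally, (2) gives $\Gamma(n+V\delta)/\Gamma(n+\delta)=n^{(V-1)\delta}(1+O(1/n))$, which yields the expansion. $\square$

No other sequence attains the maximum. If $S\ne T$, then some $S_i$ exceeds $T_i$, so $P(S)<P(T)$. For a nonconstant $w_1^n$, the counts of the first $n$ draws differ from $T$ with positive probability, and Lemma 1 is then strict.

### 2.4 Adding $\delta<\frac12$

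As in [1, 5], we separate the contributions of the individual symbols and apply Stirling's formula. The difficulty is that the formula has a large *relative* error at small counts, so the resulting approximation of the redundancy is not uniform. Before logarithms are taken, however, a small *absolute* error is enough, and after normalization this holds for all counts at once.

**Theorem 2** For $0<\delta<\frac12$,

$$\hat R_n(p_\delta)=\frac{V-1}{2}\log\frac n{2\pi}+\log\frac{\Gamma(\delta)^V}{\Gamma(V\delta)}-\Big(\frac12-\delta\Big)V\log V+o(1).$$

Balanced sequences, namely those with $T_i/n\to1/V$ for all $i$, attain this value up to $o(1)$.

**Proof:** Let $a=\frac12-\delta$ and $h(t)=\sqrt{2\pi}\,t^te^{-t}/\Gamma(t+\delta)$. By (1) and $\sum_iT_i=n$,

$$\frac{\hat p(w_1^n)}{p_\delta(w_1^n)}=K_n\prod_i\frac{h(T_i)}{n^a},\tag{3}$$

where, using (2) for the second equality,

$$K_n\stackrel{\text{def}}{=}\frac{\Gamma(\delta)^V}{\Gamma(V\delta)}\cdot\frac{\Gamma(n+V\delta)\,e^n\,n^{Va}}{(2\pi)^{V/2}\,n^n}=\frac{\Gamma(\delta)^V}{\Gamma(V\delta)}\Big(\frac n{2\pi}\Big)^{\frac{V-1}2}\big(1+O(1/n)\big).\tag{4}$$

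Also by (2), $h(t)/t^a\to1$. So for each $\varepsilon>0$ there is an $M$, covering finitely many initial values of $t$, such that

$$|h(t)-t^a|\le\varepsilon t^a+M\qquad\text{for all integers }t\ge0.\tag{5}$$

Divide by $n^a$. Since $a>0$, we get $h(t)/n^a=(t/n)^a+o(1)$ uniformly over $0\le t\le n$. The $V$ numbers $(T_i/n)^a$ lie in $[0,1]$, so uniformly over all sequences,

$$\frac{\hat p(w_1^n)}{p_\delta(w_1^n)}=K_n\bigg[\Big(\prod_i\frac{T_i}n\Big)^{a}+o(1)\bigg].\tag{6}$$

By the inequality of arithmetic and geometric means, $\prod_i(T_i/n)\le V^{-V}$, and for balanced sequences the product tends to $V^{-V}$. The maximum of (6) is therefore $K_n\big(V^{-aV}+o(1)\big)$, and so is its value on balanced sequences. Taking logarithms and using (4) completes the proof. $\square$

The error term is in fact $O(1/n)$. The center is the only point of the compact simplex that maximizes the product of the coordinates, so (6) forces worst-case sequences to be balanced. For them, (2) gives $h(T_i)=T_i^a(1+O(1/n))$, and (3) is at most $K_nV^{-aV}(1+O(1/n))$. Sequences whose counts are all within 1 of $n/V$ attain this value.

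Two further statements recounted in [1, Theorems 2 and 4], both found in Xie and Barron [5], can be read off (3) and (4), which hold for every $\delta>0$.

- If $\delta=\frac12$ and every $T_i\to\infty$, then $a=0$ and every $h(T_i)\to1$. Hence
$$\hat R(p_{1/2},w_1^n)=\frac{V-1}2\log\frac n{2\pi}+\log\frac{\Gamma(1/2)^V}{\Gamma(V/2)}+o(1).$$

- If $\delta<\frac12$ and some $T_i\le n^p$, where $0<p<1$, then by (5) its factor in (3) is $O(n^{-a(1-p)})$ and the other $V-1$ factors are bounded. Hence
$$\hat R(p_\delta,w_1^n)\le\Big(\frac{V-1}2-\big(\tfrac12-\delta\big)(1-p)\Big)\log n+O(1).$$

## 3 Discussion

We recovered the worst-case redundancy of all additive rules, including the constant terms and the sequences that attain them. For $\delta\ge\frac12$, conditioning on half of a sample replaces the exchange, convexity, and matching arguments of earlier proofs. The exact maximum is found without calculus, and for all alphabet sizes at once. For $\delta<\frac12$, the single limit (6) replaces the two upper bounds, the division of the simplex at $\sqrt n$, and the separate lower bound of [1].

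As in the original theorems, the asymptotics hold for fixed $V$ and $\delta$. Rules whose constant depends on the block length, such as those of Watanabe and Roos [10], need estimates that are uniform in $\delta$, and (6) does not supply these as $\delta\to\frac12$. We also did not revisit the finite-length conditions for balanced sequences to be exactly worst [1, Lemma 2], on which the redundancy formula does not depend.
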